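# A Short Proof of Universal Approximation for Memory and Material Dependent Constitutive Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Bhattacharya, Cao, Stepaniants, Stuart and Trautner states that a single recurrent neural operator, built from Fourier neural mappings, approximates the homogenized law of one-dimensional Kelvin–Voigt viscoelasticity uniformly over strain histories and microstructures. We give a short and elementary proof. After a change of unknown, the cell problem is solved by a geometric series. Each term of the resulting stress is the output of a fixed chain of first-order filters, multiplied by a function of finitely many cell averages of the material. The theorem then follows from the classical density theorem for shallow networks, which is the only approximation result used. The same argument removes the bounded variation hypothesis, applies on an infinite time interval, and needs only logarithmically many internal variables.

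**Key words.** Constitutive Modeling, Homogenization, Kelvin–Voigt, Internal Variables, Neural Operator, Universal Approximation

**MSC codes.** 35B27, 41A30, 68T07, 74D05, 74Q15

## 1. Introduction

A composite can have memory even when none of its constituents does. In a Kelvin–Voigt solid, the stress at a point is fixed by the present strain and strain rate. Different points relax at different rates, however, so the average stress over a unit cell depends on the whole history of the average strain. The homogenized constitutive law therefore takes two functions as input: a strain history and a microstructure.

Bhattacharya, Cao, Stepaniants, Stuart and Trautner [1] introduced the FNM–RNO architecture to learn such laws. Their main result, [1, Theorem 4.7], says that in one dimension it can reproduce the homogenized Kelvin–Voigt law to any accuracy, with one set of weights serving all admissible strains and materials. Their proof discretizes each material and tracks the relaxation rates of the discretization. We use a single relaxation rate for all materials and expand the solution about it, which makes discretization unnecessary.

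Subsection 1.1 lists the results and gives the plan of the paper. Earlier work is discussed in Subsection 1.2, and Subsection 1.3 fixes notation.

### 1.1. Contributions and Paper Overview

The contributions are as follows.

- **(C1)** We expand the homogenized stress in a geometric series that separates memory from material (Proposition 3.2). Each coefficient is a function of finitely many cell averages (Lemma 3.4).
- **(C2)** We deduce the universal approximation theorem (Theorem 4.3). No result of [1], and no approximation theorem for operators, is used.
- **(C3)** With no extra steps, the proof strengthens the theorem in three ways. The microstructure need not have bounded variation. The networks do not depend on the time horizon, an improvement anticipated in [1, Remark 4.5]. Accuracy $\mathfrak e$ is reached with $O(\log(1/\mathfrak e))$ internal variables, where the construction in [1] uses $O(\mathfrak e^{-2})$.

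Section 2 recalls the architecture. Section 3 solves the cell problem, giving (C1). Section 4 constructs the networks, giving (C2) and (C3).

### 1.2. Literature Review

We first describe the existing proof and then the sources of the ideas used here.

**Approximation of Homogenized Laws.** Memory in homogenized Kelvin–Voigt materials is classical [6, 19]. Approximation by recurrent models for a fixed microstructure was studied in [2]. The only earlier proof we know that is uniform over microstructures is the one in [1]; our comparisons and numbering refer to its arXiv version. It has five stages:

1. Energy estimates give Lipschitz dependence of the stress on the material.
2. The material is replaced by a piecewise-constant one, using bounded variation.
3. The exact law for such materials is taken from [2], and its poles and residues are shown to be bounded and continuous.
4. That law is approximated using compactness in $L^2$, Dugundji's extension theorem, and the universality of Fourier neural operators [9].
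5. A Gronwall estimate compares the two sets of internal variables.

Here Proposition 3.2 and Lemma 3.4 replace the first three stages. The fourth becomes a finite-dimensional statement, and the fifth becomes an induction along a chain of filters.

**Series for Memory Kernels.** Splitting a field into its mean and fluctuation is the projection method of Mori [15] and Zwanzig; see [5] for its relation to homogenization and [21] for polynomial expansions of the resulting kernels. Neumann series about a reference medium are standard for composites [14, 16]. Shifting a generator by its largest rate is the uniformization device for Markov chains [8]. Proposition 3.2 combines these ideas.

**Fixed Internal Variables.** A cascade of identical filters is known as the linear chain trick [13] and as gamma memory [4]. Boyd and Chua [3] approximate a fading memory operator, for all time, by a linear system followed by a nonlinear readout. Ortiz [17] discusses Laguerre and optimal history variables in linear viscoelasticity. Our construction has this form, with an explicit readout that depends on the material.

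**Networks Built from Averages.** Recurrent neural operators come from [2, 12], and Fourier neural mappings from [7]. Placing an average between two networks is the idea behind deep sets [20] and the averaging neural operator of Lanthaler, Li and Stuart [10], who showed that the zeroth Fourier mode suffices for universality. Lemma 4.2 is an elementary instance of this idea, and we prove it directly.

### 1.3. Notation

**Domains.** The unit cell is $\Omega=[0,1]$, identified with the torus when Fourier series are used. The time interval $\mathcal T$ is either $[0,T]$ or $[0,\infty)$.

**Vectors and Functions.** We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\mathbf 1$ for the unit function on $\Omega$. Scalars and vectors are identified with constant functions on $\Omega$. A dot denotes a time derivative, and identities involving a strain rate hold for almost every $t$.

## 2. Neural Operator Constitutive Law

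This section restates [1, Definitions 2.2 and 2.4] in one dimension. The material is a pair $M=(E,\nu)\in L^2(\Omega;\mathbb R^2)$.

**Definition 2.1 (FNM–RNO).** Let $F_{\rm FNM}$ and $G_{\rm FNM}$ be Fourier neural mappings with values in $\mathbb R$ and $\mathbb R^L$. For a Lipschitz strain $\bar\epsilon$, set
$$
\Psi^{\rm FNM\text{-}RNO}(\bar\epsilon;M)(t)=F_{\rm FNM}\big(\bar\epsilon(t),\dot{\bar\epsilon}(t),\xi(t);M\big),
$$
where the internal variables $\xi=(\xi_1,\dots,\xi_L)$ solve
$$
\dot\xi=G_{\rm FNM}(\bar\epsilon,\xi;M),\qquad \xi(0)=0. \tag{2.1}
$$

**Definition 2.2 (Fourier Neural Mapping).** An FNM with vector input $z$ and function input $M$ is a composition
$$
\Phi(z;M)=Q_v\circ\mathscr G\circ\mathscr L_J\circ\dots\circ\mathscr L_1\circ S_f\,(\mathscr DS_vz,\,M).
$$
Each of $S_v,S_f,Q_v$ is a linear map or a shallow network, and $S_f$ acts pointwise. The other layers are
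$$
\mathscr Dz=\kappa_v(\cdot)z,\qquad
\mathscr L_jh=\varrho(W_jh+\mathcal K_jh+\beta_j),\qquad
\mathscr Gh=\int_\Omega\kappa_f(y)h(y)\,dy .
$$
Here $\kappa_v,\kappa_f$ are matrix-valued functions, $W_j$ is a matrix, $\beta_j$ is a vector, and $\mathcal K_j$ multiplies each Fourier coefficient of $h$ by its own matrix. All of these may be chosen freely.

The activation $\varrho:\mathbb R\to\mathbb R$ acts componentwise. Throughout, it is any fixed Lipschitz function that is not a polynomial. Both conditions are also in force in [1], the first through its Lemma C.4 and the second through its use of [9].

## 3. Kelvin–Voigt Viscoelasticity

Subsection 3.1 defines the law to be approximated. We expand it in a series in Subsection 3.2, and identify how the coefficients depend on the material in Subsection 3.3.

### 3.1. Cell Problem

The homogenized law $\Psi_0(\bar\epsilon;E,\nu)=\bar\sigma$ is defined by
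$$
\begin{gathered}
\sigma=E\,\partial_yu+\nu\,\partial_{yt}u,\qquad \partial_y\sigma=0,\qquad \bar\sigma(t)=\int_\Omega\sigma(y,t)\,dy,\\
u(0,t)=0,\qquad u(1,t)=\bar\epsilon(t),\qquad u(y,0)=0 .
\end{gathered}\tag{3.1}
$$
A solution is a locally absolutely continuous map $u:\mathcal T\to H^1(\Omega)$ satisfying these equations. Its existence and uniqueness are part of Proposition 3.2.

**Assumptions 3.1.** Fix positive constants $E_{\min}\le E_{\max}$, $\nu_{\min}\le\nu_{\max}$, $\bar\epsilon_{\max}$ and $\dot{\bar\epsilon}_{\max}$.

1. The material lies in the set $\mathcal M$ of measurable maps $(E,\nu):\Omega\to[E_{\min},E_{\max}]\times[\nu_{\min},\nu_{\max}]$.
2. The strain lies in the set $\mathcal C$ of Lipschitz functions on $\mathcal T$ with $|\bar\epsilon|\le\bar\epsilon_{\max}$, $|\dot{\bar\epsilon}|\le\dot{\bar\epsilon}_{\max}$ and $\bar\epsilon(0)=0$.

These are the assumptions of [1] without the bound on the total variation of $E$ and $\nu$. The condition $\bar\epsilon(0)=0$ is forced by (3.1), and is imposed in [1] together with the cell problem; see also Remark 3.3.

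### 3.2. Memory Dependence

Define the material-independent constants
$$
\lambda=\frac{E_{\max}}{\nu_{\min}},\qquad q=1-\frac{E_{\min}\nu_{\min}}{E_{\max}\nu_{\max}}\in[0,1).
$$
We use one operator in time and one in space.

For a continuous function $g$ of time, with scalar or Hilbert space values, let
$$
(Rg)(t)=\int_0^t\lambda e^{-\lambda(t-s)}g(s)\,ds .
$$
Equivalently,
$$
w=Rg\quad\Longleftrightarrow\quad \dot w=\lambda(g-w),\quad w(0)=0. \tag{3.2}
$$
The kernel is positive with mass at most one. Hence $R$ does not increase the supremum norm on any interval $[0,\tau]$.

For $(E,\nu)\in\mathcal M$, put
$$
a=\frac E\nu,\qquad b=1-\frac a\lambda,\qquad
\nu'=\Big(\int_\Omega\frac{dy}{\nu}\Big)^{-1},\qquad
\langle f\rangle=\nu'\int_\Omega\frac f\nu\,dy .
$$
Then $0<a\le\lambda$, $0\le b\le q$, $\nu'\le\nu_{\max}$ and $\langle\mathbf 1\rangle=1$. Give $L^2(\Omega)$ the equivalent norm $\|f\|=\langle f^2\rangle^{1/2}$, and define
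$$
Pf=bf-\langle bf\rangle .
$$
This operator is a contraction, since
$$
\|Pf\|^2=\langle b^2f^2\rangle-\langle bf\rangle^2\le q^2\|f\|^2. \tag{3.3}
$$

**Proposition 3.2.** *Under Assumptions 3.1, problem (3.1) has a unique solution, and*
$$
\bar\sigma=\nu'\dot{\bar\epsilon}+\sum_{k=0}^\infty c_k\,R^k\bar\epsilon,
\qquad c_k=\nu'\langle a\,P^k\mathbf 1\rangle,
\qquad |c_k|\le\lambda\nu_{\max}\,q^k. \tag{3.4}
$$

*Proof.* Take as unknown $v=\nu\,\partial_yu/\nu'$, from which $u$ is recovered as $\nu'\int_0^y v/\nu$. Since $\partial_y\sigma=0$ means $\sigma=\bar\sigma$, problem (3.1) becomes
$$
\partial_tv+av=\bar\sigma/\nu',\qquad \langle v\rangle=\bar\epsilon,\qquad v(\cdot,0)=0. \tag{3.5}
$$
Averaging the first equation gives
$$
\dot{\bar\epsilon}+\langle av\rangle=\bar\sigma/\nu'. \tag{3.6}
$$
Subtract (3.6) from that equation and substitute $a=\lambda-\lambda b$. The fluctuation $w=v-\bar\epsilon$ satisfies
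$$
\partial_tw=\langle av\rangle-av=\lambda(Pv-w),\qquad w(\cdot,0)=0.
$$
By (3.2), this says
$$
v=\bar\epsilon+RPv. \tag{3.7}
$$
Conversely, a continuous solution of (3.7) is locally Lipschitz in time, and it has $\langle v\rangle=\bar\epsilon$ because $\langle Pf\rangle=0$ for every $f$. Defining $\bar\sigma$ by (3.6) and reversing the steps gives (3.5).

By (3.3), $RP$ has norm at most $q<1$ on $C([0,\tau];L^2(\Omega))$ for every $\tau\in\mathcal T$. So (3.7) has exactly one solution, given by its Neumann series. Since $R$ acts only on $t$ and $P$ only on $y$, this is
$$
v=\sum_{k=0}^\infty(R^k\bar\epsilon)\,P^k\mathbf 1 .
$$
Inserting it in (3.6) gives the expansion. Finally, $|c_k|\le\nu'\|a\|\,\|P^k\mathbf 1\|\le\lambda\nu_{\max}q^k$. ∎

**Remark 3.3.** For $k\ge1$, the operator $R^k$ is convolution with $\lambda^kt^{k-1}e^{-\lambda t}/(k-1)!$. Thus (3.4) is the usual hereditary law $\bar\sigma=\nu'\dot{\bar\epsilon}+c_0\bar\epsilon-K*\bar\epsilon$, with the kernel $K$ written as a series. If this law is used to define $\Psi_0$ when $\bar\epsilon(0)\ne0$, then Theorem 4.3 covers those strains too, because its proof uses $\Psi_0$ only through (3.4). ♦

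### 3.3. Material Dependence

Define the *moments* of the material by
$$
m_j=\int_\Omega\frac{E(y)^j}{\nu(y)^{j+1}}\,dy>0,\qquad j=0,1,2,\dots
$$
Then $\nu'=1/m_0$ and $\langle a^j\rangle=m_j/m_0$.

**Lemma 3.4.** *The coefficient $c_k$ is a polynomial in $1/m_0,m_1,\dots,m_{k+1}$. The polynomial depends only on $k$ and $\lambda$.*

*Proof.* The operator $P$ multiplies by $1-a/\lambda$ and then subtracts the mean. By induction, $P^k\mathbf 1$ is a polynomial in $a$ of degree at most $k$, whose coefficients are fixed polynomials in $\langle a\rangle,\dots,\langle a^k\rangle$. Multiply by $\nu'a$ and take the mean. ∎

## 4. Universal Approximation

It remains to realize a truncation of (3.4) by networks. Subsection 4.1 shows that FNMs approximate continuous functions of a vector and finitely many moments. Subsection 4.2 proves the theorem.

### 4.1. Approximation of Functions of Moments

We use the following classical result.

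**Proposition 4.1** ([11]; see also [18, Theorem 3.1]). *Let $\varrho$ be continuous and not a polynomial. Every continuous map from a compact subset of $\mathbb R^d$ to $\mathbb R^{d'}$ is a uniform limit of shallow networks $x\mapsto A\varrho(Bx+\beta)$, where $A,B$ are matrices and $\beta$ is a vector.*

**Lemma 4.2.** *Let $U=\mathbb R^d\times(0,\infty)^{n+1}$, let $f:U\to\mathbb R^{d'}$ be continuous, and let $Z\subset\mathbb R^d$ be compact. For every $\delta>0$ there is an FNM $\Phi$, globally Lipschitz in its vector input, such that*
$$
|\Phi(z;M)-f(z,m_0,\dots,m_n)|\le\delta\qquad\text{for all }z\in Z,\ M\in\mathcal M .
$$

*Proof.* On the compact set $Z\times[E_{\min},E_{\max}]\times[\nu_{\min},\nu_{\max}]$, define
$$
\phi(z,E,\nu)=\big(z,\ 1/\nu,\ E/\nu^2,\ \dots,\ E^n/\nu^{n+1}\big).
$$
Its values lie in a compact box $X\subset U$. So do its averages
$$
\int_\Omega\phi(z,M(y))\,dy=(z,m_0,\dots,m_n).
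$$
Choose $\eta>0$ so small that the closed $\eta$-neighborhood $X_\eta$ of $X$ lies in $U$, and that $|f(x)-f(x')|\le\delta/2$ whenever $x,x'\in X_\eta$ and $|x-x'|\le\eta$. Proposition 4.1 gives networks $N_i(x)=A_i\varrho(B_ix+\beta_i)$, $i=1,2$, with $|N_1-\phi|\le\eta$ on the domain of $\phi$ and $|N_2-f|\le\delta/2$ on $X_\eta$. Set
$$
\Phi(z;M)=N_2\Big(\int_\Omega N_1(z,M(y))\,dy\Big).
$$
The integral is within $\eta$ of $(z,m_0,\dots,m_n)\in X$, so the error is at most $\delta/2+\delta/2$. The map $\Phi$ is globally Lipschitz in $z$ because $\varrho$ is Lipschitz.

To write $\Phi$ in the form of Definition 2.2, let $S_v,S_f,\kappa_v,\kappa_f$ be identities and take
$$
\mathscr L_1h=\varrho(B_1h+\beta_1),\qquad
\mathscr L_2h=\varrho\Big(B_2A_1\int_\Omega h\,dy+\beta_2\Big),\qquad Q_v=A_2 .
$$
That is, $W_1=B_1$, $\mathcal K_1=0$ and $W_2=0$, while $\mathcal K_2$ multiplies the zeroth Fourier coefficient by $B_2A_1$ and all others by zero. ∎

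### 4.2. Approximation of the Constitutive Law

Let $C_0=\lambda\nu_{\max}/(1-q)$. By (3.4), every material in $\mathcal M$ satisfies
$$
\sum_{k\ge0}|c_k|\le C_0,\qquad \sum_{k>L}|c_k|\le C_0\,q^{L+1}. \tag{4.1}
$$

**Theorem 4.3 (FNM–RNO Universal Approximation).** *Let $\mathcal M$ and $\mathcal C$ be as in Assumptions 3.1. For every $\mathfrak e>0$ there are FNMs $F_{\rm FNM}$ and $G_{\rm FNM}$, independent of $\mathcal T$, such that*
$$
\sup_{(E,\nu)\in\mathcal M}\ \sup_{\bar\epsilon\in\mathcal C}\
\big\|\Psi^{\rm FNM\text{-}RNO}(\bar\epsilon;E,\nu)-\Psi_0(\bar\epsilon;E,\nu)\big\|_{L^\infty(\mathcal T)}<\mathfrak e .
$$
*The number of internal variables may be any $L\ge1$ with $C_0\,\bar\epsilon_{\max}\,q^{L+1}<\mathfrak e$.*

*Proof.* Fix such an $L$, and choose $\delta\in(0,1)$ with
$$
(1+C_0)\,\delta+C_0\,\bar\epsilon_{\max}\,q^{L+1}<\mathfrak e. \tag{4.2}
$$

*The networks.* Write $\xi_0$ for the strain argument and $p$ for the strain rate argument. Define
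$$
F(\xi_0,p,\xi;M)=\nu'p+\sum_{k=0}^Lc_k\xi_k,\qquad
G(\xi_0,\xi)=\big(\lambda(\xi_{k-1}-\xi_k)\big)_{k=1}^L .
$$
By Lemma 3.4, both are continuous functions of their vector arguments and of $(m_0,\dots,m_{L+1})\in(0,\infty)^{L+2}$. Lemma 4.2 gives FNMs with
$$
|F_{\rm FNM}-F|\le\delta,\qquad |G_{\rm FNM}-G|\le\lambda\delta/L \tag{4.3}
$$
whenever $M\in\mathcal M$, $|\xi_0|\le\bar\epsilon_{\max}$, $|p|\le\dot{\bar\epsilon}_{\max}$ and $|\xi|\le\bar\epsilon_{\max}+1$.

*The internal variables.* Fix $M\in\mathcal M$ and $\bar\epsilon\in\mathcal C$, and put $\xi_0=\bar\epsilon$. Since $G_{\rm FNM}$ is globally Lipschitz in its vector input, (2.1) has a unique solution $\xi$ on $\mathcal T$. Suppose that $|\xi|\le\bar\epsilon_{\max}+1$ on $[0,\tau]$. On this interval, (4.3) gives
$$
\dot\xi_k=\lambda(\xi_{k-1}+r_k-\xi_k),\qquad 1\le k\le L,
$$
with continuous errors $|r_k|\le\delta/L$. By (3.2), $\xi_k=R(\xi_{k-1}+r_k)$. Since $R$ does not increase the supremum norm, induction on $k$ yields
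$$
|\xi_k-R^k\bar\epsilon|\le k\delta/L\le\delta\qquad\text{on }[0,\tau],\quad 0\le k\le L. \tag{4.4}
$$
In particular, $|\xi(\tau)|\le\bar\epsilon_{\max}+\delta<\bar\epsilon_{\max}+1$. There is therefore no first time at which $|\xi|$ reaches $\bar\epsilon_{\max}+1$. As $\xi(0)=0$, the bounds (4.3) and (4.4) hold along the whole trajectory.

*The stress.* By (3.4), for almost every $t\in\mathcal T$,
$$
|F_{\rm FNM}(\bar\epsilon,\dot{\bar\epsilon},\xi;M)-\bar\sigma|
\le|F_{\rm FNM}-F|+\sum_{k=0}^L|c_k|\,|\xi_k-R^k\bar\epsilon|+\sum_{k>L}|c_k|\,|R^k\bar\epsilon| .
$$
By (4.1), (4.3) and (4.4), the right side is at most $\delta+C_0\delta+C_0\bar\epsilon_{\max}q^{L+1}$. This bound does not depend on $M$, $\bar\epsilon$ or $t$, and it is less than $\mathfrak e$ by (4.2). ∎

Taking $\mathcal T=[0,T]$ and restricting the supremum to materials whose total variation is at most a given constant yields [1, Theorem 4.7].

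**Remark 4.4.** The corresponding estimate for the internal variables in [1] contains the factor $e^{L_GT}$, where $L_G$ is the Lipschitz constant of $G_{\rm FNM}$. That constant may change as the tolerance of the network is reduced. Estimate (4.4) uses only the stability of the target field $G$, so neither $L_G$ nor $T$ appears in it. ♦

## 5. Conclusion

The universal approximation theorem for FNM–RNO follows from the fixed point equation $v=\bar\epsilon+RPv$. Powers of $R$ give internal variables that serve every material, and powers of $P$ give geometrically small coefficients that depend on finitely many cell averages. Two Fourier layers, using only the constant mode, are then enough for each network.

The argument bounds the number of internal variables, but it does not bound the widths of the networks or address training. The reduction to moments is specific to one dimension, where the stress is constant across the cell. In higher dimensions the homogenized law also depends on the arrangement of the phases, so Lemma 3.4 would need a substitute.
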